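# When Extra Work Hurts: Topological Traps in Slow-Worker-Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fugue lets a worker keep training on its block of a matrix while it waits for the other workers. We ask whether this is safe in the most favorable case: the matrix is fully observed and exactly of the model's rank, so extra passes bias nothing and the loss has no spurious local minima. It is not. For every such matrix with full-rank blocks, short equal visits converge from almost every start. With long visits and a large random start in which one factor dominates, $w$ workers succeed with probability at most about $2^{1-w}$, under every schedule. The cause is a sign that each worker acquires on its first visit and never loses. The cyclic schedule has a second trap, in which the latent coordinates make a full turn around the ring of workers. On isotropic rank-two data with many workers, this state becomes stable when the work per visit exceeds the sharp threshold $\log(2+\sqrt3)$. It also traps constant-step SGD with a small ridge penalty. Every worker then sees a loss near zero, while the model is twice as bad as predicting zero.

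## 1 Introduction

Large latent space models are often trained by cutting the data matrix into blocks and updating disjoint blocks in parallel [1]. Workers that finish early must then wait at a barrier. Kumar, Beutel, Ho and Xing [2] proposed Fugue, which spends this time on further passes over the same block. They argue that, with a suitable step size, these passes reduce variance and so help.

There is a familiar objection, namely that unequal work reweights the objective. The objection disappears when one model fits all the data exactly, since every positive weighting then has the same minimizers. This leaves a more basic question: *on exactly low-rank data, can extra passes prevent Fugue from finding the factorization?*

They can. A block determines its two factors only up to a change of basis in $GL(K)$. A worker that fits its block commits to a basis, and the rest of the run must bring these bases into agreement. But $GL(K)$ is disconnected, and for $K\ge2$ its components are not simply connected. Each of these facts produces a trap.

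We first show that short visits converge, and that near a solution any amount of extra work is safe (Theorem 1). We then show that long visits can freeze each worker's component of $GL(K)$ forever, at every rank and under every schedule (Theorem 2). Finally, we find the exact amount of work at which a loop in $GL(2)$ becomes stable (Theorem 3).

## 2 Related Work

The block schedule is due to Gemulla *et al.* [1]. Their analysis, like that of [2], uses stochastic approximation with shrinking steps. If the number of passes is bounded, the work per visit then tends to zero. We study the regime in which it does not. Wang *et al.* [3] analyze the bias from unequal local work; our failures persist when all workers do equal work. Zhu *et al.* [4] obtain global optimality for a distributed factorization method that communicates after every gradient step.

Training at length on one part of the data at a time is also the setting of continual learning. For jointly realizable linear regression, cycling through the tasks drives the loss to zero [5]. The closest nonconvex result we know is by Schliserman *et al.* [6]. They prove local linear convergence of sequential projections in homogeneous models, and give a failing example with four parameters and two tasks. Theorem 1(a) is a gradient-flow counterpart of their local result and serves as our baseline. Theorems 2 and 3 go beyond the existence of a bad example. One gives failure with high probability on every instance of a standard problem, and the other gives a sharp threshold. Misaligned bases are also a recognized source of aggregation error in federated low-rank training [7].

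Several of our tools come from elsewhere. The conservation law for gradient flow is in [8], and Nurisso *et al.* [9] show that level sets of such laws can be disconnected. This alone does not explain Theorem 2, because short visits conserve the same global quantity and succeed. Our proof uses partial sums of eigenvalues and a separation of scales. It is a matrix version of ideas used for scalar consensus [10] and reaction networks [11]. Twisted states are classical for oscillators on a ring [12], and Markdahl [13] relates them to the fundamental group. There the ring is part of the objective. Here it is created by the schedule.

## 3 Fugue on Exactly Low-Rank Data

**Partitioning strategy.** Let $Y$ have rank $K$. Cut it into $w\times w$ blocks $Y_{ij}$, where $w\ge2$. The factors $U$ and $V$ have $K$ columns and are cut into matching blocks $U_i$ and $V_j$. With $\|\cdot\|$ the Frobenius norm, the objective is

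$$L=\sum_{i,j}L_{ij},\qquad L_{ij}=\tfrac12\|R_{ij}\|^2,\qquad R_{ij}=Y_{ij}-U_iV_j^\top .$$

A *solution* is a pair $(U,V)$ with $L=0$. We return to the constraints of [2] in Section 5.

**Update scheduling.** Worker $i$ holds $U_i$. A *sub-epoch* matches the workers with the column blocks, and each worker *visits* its matched block. An *epoch* consists of $w$ sub-epochs that together visit every block once. The matchings may change between epochs, even adaptively, but the first sub-epoch visits the diagonal blocks. In the *cyclic schedule*, worker $i$ always takes its next column block from worker $i+1$ modulo $w$.

**Work.** Making $\kappa$ passes with step size $\eta$ is *work* $\tau=\kappa\eta$. As $\eta\to0$ with $\tau$ fixed, a visit becomes the gradient flow

$$\dot U_i=R_{ij}V_j,\qquad \dot V_j=R_{ij}^\top U_i \tag{1}$$

run for time $\tau$. We use (1) as our model, and treat finite steps in Theorem 3(c). A visit with $\tau=\infty$ is *complete*.

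## 4 Theoretical Analysis

**Assumption 1: Full-rank blocks.** Every $Y_{ij}$ has rank $K$.

This holds for generic rank-$K$ matrices once each block has at least $K$ rows and columns.

**Definition 1: Key quantities.**

- $\sigma=\min_{ij}\sigma_K(Y_{ij})$, $S=\max_{ij}\|Y_{ij}\|$ and $\chi=S/\sigma$.
- $P_i=U_i^\top U_i$ and $Q_j=V_j^\top V_j$.
- $A_i$ is an orthonormal basis of the column space shared by $Y_{i1},\dots,Y_{iw}$, and $N_i=(I-A_iA_i^\top)U_i$.
- For a fixed solution $(U^*,V^*)$, the *orientation* of worker $i$ is $o_i=\operatorname{sign}\det(U_i^{*\top}U_i)$.

During a visit, (1) gives

$$\dot P_i=\dot Q_j,\qquad \dot N_i=-N_iQ_j. \tag{2}$$

So a visit conserves its *imbalance* $P_i-Q_j$, the whole run conserves $M=U^\top U-V^\top V$, and $\|N_i\|$ never increases.

We use one result on gradient flow, the two-layer case of [14, Theorems 5 and 39].

**Fact 1.** *For any matrix $X$, gradient flow on $\frac12\|X-UV^\top\|^2$ converges to a global minimizer from almost every start.*

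### 4.1 Convergence with short visits

**Theorem 1.** *The following hold under every schedule.*

*(a) For every solution $Z^\circ$ there are $r,c>0$ with this property. Let $0<\tau_-\le\tau_+\le1$, and suppose all visits satisfy $\tau_-\le\min(\tau,1)\le\tau_+$. If an epoch starts within $r\sqrt{\tau_-/\tau_+}$ of $Z^\circ$, the run converges to a solution. Each epoch multiplies its squared distance from the solution set by at most $1-c\tau_-$.*

*(b) For almost every start there is $\tau_1>0$ such that the run converges to a solution if all visits have the same work $\tau\in(0,\tau_1]$. This remains true if, after sufficiently many epochs, visits may do any amount of extra work.*

All proofs are in the Appendix. Part (a) with $\tau_+=1$ puts no upper limit on work. Any failure of Fugue must therefore be global.

### 4.2 Frozen orientations

Workers that disagree on orientation cannot share a good column factor.

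**Lemma 1.** *If $n_+$ workers have orientation $+1$ and $n_-$ have orientation $-1$, then $L\ge\frac12w\sigma^2\min(n_+,n_-)$.*

To allow for stragglers, we require only some visits to be long.

**Definition 2: Connected epochs.** Draw an arc $i\to l$ if some column block is visited by worker $i$ and, in the next sub-epoch of the same epoch, by worker $l$, both times with work at least $\tau_0$. The epoch is *$\tau_0$-connected* if this graph is strongly connected.

If all visits have work at least $\tau_0$, this holds for every schedule. Indeed, the graph is then a union of permutations, and each column block passes through all workers. For the cyclic schedule it suffices that each worker has fewer than $(w-1)/2$ shorter visits per epoch.

Let $U^0,V^0$ have independent centered Gaussian entries with positive variances, and start the run at $\rho(U^0,V^0)$. Let $q$ be the probability that some $U_i^{0\top}U_i^0-V_i^{0\top}V_i^0$ is not positive definite. It is small when $V^0$ has much smaller variance than $U^0$. It is also small when the variances are equal and the blocks have many more rows than columns.

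**Theorem 2.** *For every $Y$ satisfying Assumption 1 and every $\varepsilon>0$ there are $\rho_0,c_0>0$ such that each $\rho\ge\rho_0$ admits a finite $T$ with the following property. Suppose the visits of the first sub-epoch have work at least $T$, and every epoch after the first is $(c_0/\rho^2)$-connected.*

*Then there are $w$ independent fair signs such that, with probability at least $1-q-\varepsilon$, the orientations equal these signs at all times after the first sub-epoch. In particular, with probability at least*

$$1-2^{1-w}-q-\varepsilon,$$

*the loss stays at least $w\sigma^2/2$ from then on.*

For large $w$ about half the signs are negative, so Lemma 1 gives a loss of at least about $w^2\sigma^2/4$. The zero model has loss at most $w^2S^2/2$. From the same start, short equal visits converge by Theorem 1.

The intuition is that a large $U_i$ barely moves while $V_j$ refits itself to it. The difficulty is that small movements accumulate over an infinite run. Column blocks carry imbalance between workers, and only the total is conserved. To change orientation, however, a worker must make $P_i$ nearly singular. Its column factor then becomes large in the weak direction, and the next worker pays to shrink it. We show that this transfer always halts the collapse.

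The scale $\rho_0$ in our proof grows rapidly with $wK$. On a class that includes all rank-one matrices satisfying Assumption 1, the required imbalance has no dependence on $w$ or $K$.

**Proposition 1.** *Let $Y_{ij}=a_ib_jA_iB_j^\top$, where $a_i,b_j>0$ and $A_i,B_j$ have orthonormal columns. Put $\gamma_0=\max_{ij}b_j/a_i$. Let all visits be complete, and condition the Gaussian start on*

$$P_i-Q_i\succ(a_i^2\gamma_0-b_i^2/\gamma_0)I\quad\text{for all }i.$$

*Then the orientations after the first sub-epoch are independent fair signs and never change. If $K=1$, the run converges to a solution with probability exactly $2^{1-w}$.*

Thus the term $2^{1-w}$ in Theorem 2 is sharp. When $a_i=b_j=1$, any positive definite imbalance is enough, however small the initialization.

### 4.3 Twisted runs and a sharp threshold

The second trap needs neither imbalance nor opposite orientations. In this subsection $K=2$, the schedule is cyclic, and $Y_{ij}=A_iB_j^\top$. The blocks have equal sizes, and $A_i,B_j$ have orthonormal columns. The zero model has loss $w^2$.

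Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, so that $e^{\psi J}$ is rotation by $\psi$. For an integer $n\ge1$, put $k=2\pi n/w$. Consider states in which worker $i$ holds

$$U_i=\sqrt y\,A_ie^{(ik+\psi)J},\qquad V_j=\sqrt y\,B_je^{(ik+\psi+\phi)J}. \tag{3}$$

The basis turns $n$ times around the ring of workers. An *$n$-twisted run* is a run of this form in which $y$ and $\phi$ repeat every sub-epoch. Its states at the start of a sub-epoch lie on a circle $\mathcal O$, parametrized by $\psi$. Here we list column factors by the worker holding them.

**Theorem 3.** *Fix $n\ge1$ and a common work $\tau\in(0,\infty)$. For all sufficiently large $w$ there is an $n$-twisted run on which, at all times, $L=(2+o(1))w^2$ and every block being visited has loss $O(w^{-2})$. It has the following properties.*

*(a) If $\cosh\tau<2n$, it is linearly unstable.*

*(b) If $\cosh\tau>2n$, it is stable: every neighborhood of $\mathcal O$ contains a neighborhood $\mathcal N$ that each sub-epoch maps into itself.*

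*(c) In case (b), add the ridge term $\frac\nu2(\|U_i\|^2+\|V_j\|^2)$ to each $L_{ij}$, with $\nu>0$ sufficiently small. Then $\mathcal N$ is also invariant for SGD with any sufficiently small constant step $\eta$ and $\lceil\tau/\eta\rceil$ passes per visit, with the entries of each pass taken in any order. This survives all sufficiently small changes to $Y$ and to the work of each visit.*

The first such trap becomes stable at $\tau=\log(2+\sqrt3)\approx1.32$, a value that does not grow with the cluster. No worker sees a large loss, even at the moment it receives a new block. Each column factor is rotated slightly by every worker it meets, and so arrives nearly fitted to the next.

Twists are typical when workers choose their rotations independently.

**Proposition 2.** *Let all visits be complete. Start from $U_i=A_ie^{\psi_iJ}$ and $V_i=B_ie^{\psi_iJ}$ with independent uniform angles $\psi_i$. Then $L\to0$ with probability $(1+o(1))\sqrt{6/(\pi w)}$ as $w\to\infty$. Otherwise, almost surely, $L\to2w^2$.*

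## 5 Discussion

**Topic models.** The twisted runs also occur in the constrained topic model of [2]. Let the columns of $A_i$ and $B_j$ sum to zero. Let $E$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^3$, and let $m$ be the vocabulary size. Take the data $\frac1m\mathbf{11}^\top+\delta^2Y$ and the factors

$$\pi=\tfrac13\mathbf{11}^\top+\delta UE^\top,\qquad \beta=\tfrac1m\mathbf{11}^\top+\delta EV^\top .$$

The block residuals are $\delta^2R_{ij}$, and their row and column sums vanish. So the flow of $(\pi,\beta)$ is (1), slowed by the factor $\delta^2$. For small $\delta$ all entries stay positive and all rows sum to one, so the projections do nothing. We do not claim stability against perturbations that leave this family.

**Limitations.** Theorem 2 concerns gradient flow. Finite steps and ridge penalties break (2), and we have not shown that orientations then stay frozen forever. Theorem 3 covers both, but only near isotropic rank-two data. We do not treat models whose rank exceeds that of the data.

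**A safe policy.** Theorem 1(b) gives a remedy with a guarantee. Keep visits short and equal until the run is near a solution, and only then let waiting workers continue. Theorem 3 shows that nearness must be judged on a common snapshot of the model, since the losses that workers report can all be small at a bad state.

## Appendix

### A. Proof of Theorem 1

**(a)** Write $Z=(U,V)$, and let $\mathcal M$ be the solution set. The constants in $\lesssim$ depend only on $Y$, the partition and $Z^\circ$.

At full-rank factors, the product map is a submersion onto the manifold of rank-$K$ matrices. The residual is a chord of that manifold, so its normal component is of second order. Hence, on a small ball about $Z^\circ$,

$$\|R_{ij}\|\lesssim\|\nabla L_{ij}\|\lesssim\|R_{ij}\|,\qquad \operatorname{dist}(Z,\mathcal M)\lesssim\sum_{ij}\|R_{ij}\|.$$

In particular $\|R_{ij}\|$ decreases exponentially during a visit.

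Let $Z^*$ be a nearest solution at the start of an epoch, at distance $d$. Each visit moves $Z$ by $\lesssim\|Z-Z^*\|$, so $\|Z-Z^*\|\lesssim d$ throughout the epoch. Summing over its visits, put

$$D=\sum\int\|R_{ij}\|^2dt,\qquad \ell=\sum\int\|R_{ij}\|\,dt.$$

The path length of the epoch is $\lesssim\ell$. Cauchy–Schwarz up to time $1$, and exponential decay afterwards, give $\ell\lesssim\sqrt{\tau_+D}$. Each visit ends with $\|R_{ij}\|^2\le D/\tau_-$. Therefore $d\lesssim\sqrt{D/\tau_-}+\ell\lesssim\sqrt{D/\tau_-}$.

A visit contributes

$$-\|R_{ij}\|^2+\langle R_{ij},(U_i-U_i^*)(V_j-V_j^*)^\top\rangle$$

to the derivative of $\frac12\|Z-Z^*\|^2$. So the distance $d'$ after the epoch satisfies

$$d'^2\le d^2-2D+O(d^2\ell)\le d^2-2D+O\big(d\sqrt{\tau_+/\tau_-}\big)D.$$

For small $r$ this gives $d'^2\le d^2-D\le(1-c\tau_-)d^2$. It also gives $d-d'\ge D/(2d)\gtrsim\ell\sqrt{\tau_-/\tau_+}$. Summing over epochs, the total path length is $O(r)$. The run thus stays in the ball and converges.

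**(b)** An epoch maps $Z$ to $Z-\tau\nabla L(Z)+O(\tau^2)$, uniformly on compact sets and over schedules. As $\tau\to0$, the run therefore follows the gradient flow of $L$ on any bounded time interval. By Fact 1, for almost every start this flow converges to a solution $Z^\circ$. For small $\tau$ some epoch then starts within $r$ of $Z^\circ$, and (a) applies with $\tau_-=\tau_+=\tau$. For the last claim, apply (a) at the limit of this run, with $\tau_-=\tau$ and $\tau_+=1$. ∎

### B. Proofs for Section 4.2

**Proof of Lemma 1.** Suppose $\|R_{ij}\|<\sigma$. For $0\le t\le1$, the compression of $Y_{ij}-tR_{ij}$ to the column and row spaces of $Y_{ij}$ is invertible. So $\det\big(U_i^{*\top}(Y_{ij}-tR_{ij})V_j^*\big)$ stays positive. At $t=1$ this says $o_i=\operatorname{sign}\det(V_j^\top V_j^*)$. Hence for each $j$, at least $\min(n_+,n_-)$ blocks have $\|R_{ij}\|\ge\sigma$. ∎

The main step toward Theorem 2 is deterministic.

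**Lemma 2.** *Let $0<a\le b$, and put*

$$d=wK,\quad \Gamma=2^{11}w^5\chi^2\,\frac ba,\quad \theta=\frac a4\,\Gamma^{1-d},\quad \tau_0=\frac1{2\theta}\log\frac{256\chi^2wb}{\theta}.$$

*Suppose $\theta\ge2\sqrt w\,S$, and suppose that at some barrier, for all $i$ and $j$,*

$$aI\preceq P_i\preceq bI,\qquad \|V_j\|\le\frac{2S}{\sqrt\theta},\qquad \|N_i\|\le\frac{\sqrt\theta}{4\chi}. \tag{4}$$

*If every epoch starting at or after this barrier is $\tau_0$-connected, then no orientation ever changes.*

*Proof.* We drop block indices when discussing a single visit. The bound on $N_i$ persists by (2).

*Step 1: one epoch moves little.* Suppose that at some barrier all $P_i\succeq4\theta I$ and all $\|V_j\|\le2S/\sqrt\theta$. As long as $P\succeq\theta I$, we have $\|UV^\top\|\ge\sqrt\theta\,\|V\|$ and

$$\tfrac12\tfrac{d}{dt}\|V\|^2\le\|UV^\top\|\,\big(S-\|UV^\top\|\big).$$

So the bound on $V_j$ persists, and $\operatorname{tr}Q_j\le4S^2/\theta\le\theta/w$. By (2), any part of a visit changes $P_i$ by at most $\theta/w$ in spectral norm. Until the end of the current epoch, any two values of $P_i$ therefore differ by at most $\theta$. By continuity, $P_i\succeq3\theta I$ and the bound on $V_j$ hold for that whole time.

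It follows that $U_i^\top A_iA_i^\top U_i=P_i-N_i^\top N_i\succeq\theta I$. So $A_i^\top U_i$ is invertible, and $o_i$ is constant during that time. Conservation of $M$, compared with the barrier in (4), also gives

$$\frac1w\sum_iP_i\succeq\frac a2I,\qquad P_i\preceq2wbI. \tag{5}$$

*Step 2: long visits fit their blocks.* Remain in the setting of Step 1. We have

$$U(A^\top U)^{-1}A^\top Y=Y+N(A^\top U)^{-1}A^\top Y.$$

So the part of $R$ orthogonal to the range of $U$ has norm at most $\|N\|S/\sqrt\theta\le\sigma/4$. Thus

$$\tfrac d{dt}\|R\|^2\le-2\|U^\top R\|^2\le-2\theta\big(\|R\|^2-\sigma^2/16\big).$$

By (5), a visit starts with $\|R\|\le4S\sqrt{wb/\theta}$. If its work is at least $\tau_0$, it ends with $\|R\|^2\le\sigma^2/8$. Then $\sigma_K(UV^\top)\ge\sigma/2$, so at the end of such a visit

$$\|UV^\top\|\le2S,\qquad Q\succeq\frac{\sigma^2}4P^{-1}. \tag{6}$$

*Step 3: an invariant at every scale.* Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\operatorname{diag}(P_1,\dots,P_w)$. Put $\theta_k=a\Gamma^{k-d}$ and

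$$\Psi_k=\sum_{m\le k}\lambda_m-\sum_j\operatorname{tr}Q_j=\operatorname{tr}M-\sum_{m>k}\lambda_m .$$

We claim that $\Psi_k\ge\theta_k$ for all $k$, at every epoch boundary from (4) onward. This suffices: it gives $\lambda_1\ge\theta_1=4\theta$, so Step 1 applies to every epoch in turn.

The quantity $\Psi_d=\operatorname{tr}M\ge da-\theta\ge a$ is constant. At the first boundary, Step 1 gives $\Psi_k\ge a-2\theta\ge\theta_k$ for $k<d$.

Now suppose the claim holds at the start of an epoch and fails at its end. Take the largest failing $k$, which is less than $d$. Put $\mu=\Gamma\theta_k/4$, and note that $\mu\ge4\theta$. At the end of the epoch,

$$\lambda_k\le\Psi_k+\theta\le2\theta_k,\qquad \lambda_{k+1}=\Psi_{k+1}-\Psi_k\ge2\mu .$$

Let $\bar P_i$ be the final value of $P_i$. Let $F_i$ and $E_i=I-F_i$ be its spectral projectors for eigenvalues at most $2\theta_k$ and at least $2\mu$, respectively. The ranks of the $E_i$ sum to $d-k$. By Step 1, throughout the epoch,

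$$\mu E_i\preceq\tfrac12\bar P_i\preceq P_i\preceq2\bar P_i,\qquad \|E_iP_iF_i\|_2\le\theta. \tag{7}$$

*Step 4: no visit adds much to the large eigenvalues.* During a visit to $(i,j)$, put $x=\|V_jE_i\|$ and $z=\|U_iE_iV_j^\top\|\ge\sqrt\mu\,x$. By (2), the visit changes $\operatorname{tr}(E_iP_i)$ and $x^2$ by the same amount. By (1) and (7),

$$\tfrac12\tfrac d{dt}x^2=\langle Y,UEV^\top\rangle-z^2-\operatorname{tr}(VFPEV^\top)\le Sz-z^2+2S\sqrt\theta\,x\le z(2S-z).$$

So $x$ decreases whenever $x^2>4S^2/\mu$. A visit of any length therefore increases $x^2$ by at most $4S^2/\mu$.

Now consider the second of the two visits that form an arc $i\to l$. By (6) and (7), it ends with $x^2\le\|UV^\top\|^2/\mu\le4S^2/\mu$. It starts with

$$x^2=\operatorname{tr}(E_lQ_j)\ge\frac{\sigma^2}8\operatorname{tr}(E_l\bar P_i^{-1})\ge\frac{\sigma^2}{16\theta_k}\|E_lF_i\|^2 .$$

Let $\alpha$ be the largest value of $\|E_lF_i\|$ over all arcs. Summing over the $w^2$ visits,

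$$\sum_i\operatorname{tr}\big(E_i(\bar P_i-P_i^{\rm start})\big)\le\frac{4w^2S^2}\mu-\frac{\sigma^2\alpha^2}{16\theta_k}=\frac{\sigma^2}{16\theta_k}\Big(\frac a{8w^3b}-\alpha^2\Big). \tag{8}$$

*Step 5: the weak directions cannot all agree.* Take a unit vector $v$ in the range of some $F_i$. Along any arc $i\to l$ we have $\|E_lv\|\le\alpha+\|E_iv\|$. Strong connectivity gives $\|E_lv\|\le w\alpha$ for all $l$. By (5),

$$\frac a2\le\frac1w\sum_lv^\top\bar P_lv\le2\theta_k+2w^3b\,\alpha^2 .$$

Since $\theta_k\le a/8$, we get $\alpha^2\ge a/(8w^3b)$. So the right side of (8) is at most zero.

The sum $\sum_i\operatorname{tr}(E_i\bar P_i)$ is the final value of $\sum_{m>k}\lambda_m$. By Ky Fan's maximum principle, $\sum_i\operatorname{tr}(E_iP_i^{\rm start})$ is at most its starting value. Hence $\Psi_k$ did not decrease over the epoch, a contradiction. ∎

**Proof of Theorem 2.** By Fact 1, the first visit of worker $i$, if continued forever, converges almost surely to a factorization of $Y_{ii}$. At this limit $N_i=0$ and $o_i=\pm1$. Negating the first column of both $U_i^0$ and $V_i^0$ preserves their law, commutes with (1), and negates $o_i$. Different workers use independent entries. So the limiting orientations are independent fair signs.

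Choose $0<a_0\le b_0$ so that, with probability at least $1-q-\varepsilon/2$, every $U_i^{0\top}U_i^0-V_i^{0\top}V_i^0$ has its spectrum in $[a_0,b_0]$. In Lemma 2 take $a=\rho^2a_0/2$ and $b=2\rho^2b_0$. Then $\Gamma$ does not depend on $\rho$, $\theta$ is proportional to $\rho^2$, and $\tau_0=c_0/\rho^2$ for a constant $c_0$.

On this event, (2) shows that the limits satisfy

$$P_i\succeq2aI,\qquad \|V_i\|^2\le\frac{S^2}{2a},\qquad P_i\preceq\Big(\frac b2+\frac{S^2}{2a}\Big)I.$$

For large $\rho$ we therefore have $\theta\ge2\sqrt wS$, and (4) holds strictly at the limits. So there is an almost surely finite amount of work after which (4) holds and the orientations have their limiting values. Choose $T$ so that this amount exceeds $T$ with probability at most $\varepsilon/2$.

Lemma 2 now freezes the orientations. They all agree with probability $2^{1-w}$, and otherwise Lemma 1 bounds the loss. ∎

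**Proof of Proposition 1.** By Fact 1, the first visits almost surely fit their blocks. The conditioning is invariant under the sign changes used above, so the orientations are again independent and fair.

A fitted block $(i,j)$ has $U_i=a_iA_iG$ and $V_j=b_jB_jG^{-\top}$ for some invertible $G$. Its imbalance is $f_{ij}(G^\top G)$, where $f_{ij}(x)=a_i^2x-b_j^2/x$ is increasing. By hypothesis there is $\gamma>\gamma_0$ such that $G^\top G\succeq\gamma I$ for all blocks of the first sub-epoch.

Suppose a later visit pairs a row block with basis $G$ and a column block with basis $H$, both satisfying this bound. Its imbalance is

$$a_i^2G^\top G-b_j^2(H^\top H)^{-1}\succeq f_{ij}(\gamma)I\succ0 .$$

So $P_i\succeq f_{ij}(\gamma)I$ throughout the visit, while $N_i=0$. The orientation is therefore constant, and the residual tends to zero exponentially. The new basis $G'$ satisfies $f_{ij}(G'^\top G')\succeq f_{ij}(\gamma)I$, so $G'^\top G'\succeq\gamma I$. Induction proves the first claim.

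Now let $K=1$, and suppose the signs agree. With $x=G^2$, $y=H^2$ and $x'=G'^2$, conservation reads

$$a_i^2(x'-x)=\frac{b_j^2}{x'y}(y-x').$$

So both blocks take a convex combination of $x$ and $y$. All values stay in their initial range, and hence the weights are bounded below. After two epochs, each of the $2w$ values puts a weight bounded below on the starting value of column block $1$. Their spread thus contracts geometrically, and the run converges to a solution. If the signs disagree, Lemma 1 excludes this. ∎

### C. Proofs for Section 4.3

**Proof of Theorem 3.** Identify the column blocks' ambient spaces by isometries that carry the $B_j$ to one another. Every sub-epoch is then the same smooth map. It commutes with multiplying all factors on the right by a common rotation.

*Existence.* On states of the form (3), the flow (1) reduces to

$$\dot\phi=-2\sin\phi,\qquad \dot y=2y(\cos\phi-y),\qquad \dot\psi=\sin\phi. \tag{9}$$

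The exchange at the barrier adds $k$ to $\phi$. So we need $\phi(0)=\phi(\tau)+k$ and $y(0)=y(\tau)$. For $k=0$ this is solved by $(\phi,y)=(0,1)$, where both multipliers equal $\lambda=e^{-2\tau}<1$. For small $k$, the implicit function theorem gives a solution with

$$\phi(t)=\frac{ke^{-2t}}{1-\lambda}+O(k^2),\qquad y(t)=1+O(k^2).$$

By (9), it satisfies $\int_0^\tau2\sin\phi=k$ and $\int_0^\tau y=\int_0^\tau\cos\phi$. Each sub-epoch advances $\psi$ by $k/2$.

The block formed by $U_i$ and the column factor held by worker $l$ has loss $1+y^2-2y\cos((i-l)k-\phi)$. This is $O(k^2)$ for $l=i$. Its sum over all $i$ and $l$ is $w^2(1+y^2)$.

*Linearizing a visit.* Perturbations orthogonal to $A_i$ or $B_j$ decouple at first order and contract by the factor $\exp(-\int y)$. Write the other perturbations at worker $i$ as $U_i(I+\xi_i)$ and $V_j(I+\zeta_i)$. Then

$$\dot\xi=e^{\phi J}(\zeta-\xi)-y(\zeta+\zeta^\top),\qquad \dot\zeta=e^{-\phi J}(\xi-\zeta)-y(\xi+\xi^\top).$$

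For $p=\xi+\zeta$ and $g=\xi-\zeta$ this becomes

$$\dot p=-2\sin\phi\,Jg-y(p+p^\top),\qquad \dot g=-2\cos\phi\,g+y(g+g^\top).$$

Write $p=p_0I+p_1J+\tilde p$ with $\tilde p$ symmetric and traceless, and likewise for $g$. The equations are

$$\dot g_0=2(y-\cos\phi)g_0,\qquad \dot g_1=-2\cos\phi\,g_1,\qquad \dot{\tilde g}=2(y-\cos\phi)\tilde g,$$

$$\dot p_0=2\sin\phi\,g_1-2yp_0,\qquad \dot p_1=-2\sin\phi\,g_0,\qquad \dot{\tilde p}=-2\sin\phi\,J\tilde g-2y\tilde p.$$

Put $\Lambda=\exp(-2\int_0^\tau y)=\lambda+O(k^2)$. A whole visit fixes $g_0$ and $\tilde g$, and maps

$$g_1\mapsto\Lambda g_1,\quad p_1\mapsto p_1-\alpha_1g_0,\quad p_0\mapsto\Lambda p_0+\alpha_2g_1,\quad \tilde p\mapsto\Lambda\tilde p-\alpha_3J\tilde g .$$

Variation of constants gives, up to errors $O(k^2)$,

$$\alpha_1=k,\qquad \alpha_2=\lambda k,\qquad \alpha_3=\frac{2\tau\lambda k}{1-\lambda}.$$

*The multipliers.* The barrier replaces $\zeta_i$ by $\zeta_{i+1}$. Let $\iota=\sqrt{-1}$, and take a Fourier mode proportional to $e^{\iota\omega i}$, with $\omega\in\frac{2\pi}w\mathbb Z\cap(-\pi,\pi]$. Put $c=\cos(\omega/2)$ and $h=\sin(\omega/2)$. Up to the factor $e^{\iota\omega/2}$, the barrier acts by

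$$\mathsf B:(p,g)\mapsto(cp-\iota hg,\ cg-\iota hp).$$

We also undo the common rotation by $k/2$, which makes the twisted run a fixed point. This fixes the components along $I$ and $J$. On complexified traceless symmetric matrices, left multiplication by $J$ has eigenvalues $\pm\iota$, and undoing the rotation multiplies each eigenspace by a phase. None of these phases affects the modulus of a multiplier.

Let $\mathsf F$ be the visit map. Since $\det\mathsf B=1$, the characteristic polynomial is $\det(z\mathsf B^{-1}-\mathsf F)$. On $(p_0,g_0,p_1,g_1)$ it equals

$$\det\begin{pmatrix}cz-\Lambda&\iota hz&0&-\alpha_2\\ \iota hz&cz-1&0&0\\0&\alpha_1&cz-1&\iota hz\\0&0&\iota hz&cz-\Lambda\end{pmatrix}=\Delta(z)^2-\alpha_1\alpha_2h^2z^2,$$

where $\Delta(z)=z^2-c(1+\Lambda)z+\Lambda$. On the two traceless eigenspaces it equals $\Delta(z)\pm\alpha_3hz$. Up to phases, the multipliers are therefore the roots of

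$$z^2-\big[c(1+\Lambda)\pm\alpha h\big]z+\Lambda,\qquad \alpha\in\{\sqrt{\alpha_1\alpha_2},\ \alpha_3\}.$$

For real $t$ and $0<\Lambda<1$, both roots of $z^2-tz+\Lambda$ lie inside the unit circle if $|t|<1+\Lambda$. One lies outside if $|t|>1+\Lambda$. So a mode $\omega\ne0$ contracts if

$$\tan(|\omega|/4)>\frac{\alpha}{1+\Lambda}$$

for both values of $\alpha$. It is unstable if the reverse strict inequality holds for one of them.

As $w\to\infty$, the ratio $\alpha_3/\sqrt{\alpha_1\alpha_2}$ tends to $\tau/\sinh\tau<1$. The decisive case is thus $\alpha=\sqrt{\alpha_1\alpha_2}$ and $|\omega|=2\pi/w$. Up to $O(w^{-2})$, the two sides are then

$$\frac{\pi}{2w}\qquad\text{and}\qquad\frac{k\sqrt\lambda}{1+\lambda}=\frac{\pi n}{w\cosh\tau}.$$

This proves (a). It also shows that if $\cosh\tau>2n$, all multipliers lie inside the unit circle except four of modulus one, which belong to $\omega=0$.

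*Stability.* One of these four is the common rotation. Remove it by taking a local slice transverse to $\mathcal O$. Every state near $\mathcal O$ is a rotation of a unique point of the slice.

On $\mathcal O$ we have $M=0$. The differential of $M$ is $y\sum_i(g_i+g_i^\top)$. It maps onto the symmetric $2\times2$ matrices and vanishes along $\mathcal O$. So we can choose coordinates $(M,v)$ on the slice, centered at the fixed point.

The induced map conjugates $M$ by a rotation. Its differential is therefore block triangular, and the $M$ block accounts for the other three multipliers of modulus one. The $v$ block has spectral radius below one. In a suitable norm, there are $\vartheta<1$ and $H\ge1$ such that one sub-epoch gives, near the fixed point,

$$\|M^+\|=\|M\|,\qquad |v^+|\le\vartheta|v|+H\|M\|.$$

Let $\mathcal N$ consist of all rotations of the points with $\|M\|\le\delta^2$ and $|v|\le\delta$. It is invariant for all small $\delta$, which proves (b).

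*Finite steps.* The ridge term changes the sub-epoch map by $O(\nu)$, and it replaces conservation by $\dot M=-2\nu M$. Allow in addition an arbitrary error of norm at most $\epsilon$ in each sub-epoch. After enlarging $H$ independently of $\delta$,

$$\|M^+\|\le e^{-2\nu\tau}\|M\|+H\epsilon,\qquad |v^+|\le\vartheta|v|+H(\|M\|+\nu+\epsilon).$$

So $\mathcal N$ is invariant whenever $3H\delta\le1-\vartheta$, $\nu\le\delta^2$ and $H\epsilon\le(1-e^{-2\nu\tau})\delta^2$.

Spread the ridge term over the entries of the block. One SGD pass, in any order, is then a gradient step on the penalized block loss with error $O(\eta^2)$. So $\lceil\tau/\eta\rceil$ passes differ from the flow by $O(\eta)$, uniformly on $\mathcal N$. Small changes to $Y$ or to the work add uniformly small errors. This proves (c). ∎

**Proof of Proposition 2.** Let $\phi_i\in(-\pi,\pi)$ represent $\psi_{i+1}-\psi_i$ modulo $2\pi$. Almost surely these are well defined, and $\sum_i\phi_i=2\pi n$ for an integer $n$ with $|n|<w/2$.

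After a barrier, worker $i$ follows (9) from $(\phi,y)=(\phi_i,1)$. The limit has $\phi=0$ and $y=1$, and $\psi_i$ has advanced by $\phi_i/2$. Each sub-epoch therefore maps $\phi_i$ to $(\phi_i+\phi_{i+1})/2$. Hence every $\phi_i$ tends to $2\pi n/w$. By the loss computation above, $L\to0$ if $n=0$, and $L\to2w^2$ otherwise.

Initially $\phi_1,\dots,\phi_{w-1}$ are independent and uniform, with variance $\pi^2/3$. We have $n=0$ exactly when their sum lies in $(-\pi,\pi)$. By the local central limit theorem, this has probability

$$(1+o(1))\frac{2\pi}{\sqrt{2\pi\cdot w\pi^2/3}}=(1+o(1))\sqrt{\frac6{\pi w}}.\qquad∎$$
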